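# Existence of Weakly Efficient Solutions under Quasiconvexity on Strictly Comparable Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a norm-continuous function on a weakly compact convex subset of a Banach space, with values in a Banach space ordered by a closed pointed convex cone with nonempty interior. We prove that $f$ has a weakly efficient point if it does not increase, to first order, in the direction of any strictly better point. Its level sets need be neither convex nor weakly closed. Existence also holds for strongly compactly Lipschitz pseudoinvex functions with convex descent sets, if the kernel vanishes on the diagonal and makes a uniformly acute angle with $y-x$. Without the angle condition it fails, even for two $C^\infty$ invex objectives on a Hilbert ball.

*Key words:* Vector optimization, Weak efficiency, Quasiconvexity, Invexity, Dentability.

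## 1 Introduction

A continuous quasiconvex real function attains its minimum on a weakly compact convex set, because its level sets are weakly closed. The argument extends to vector functions with convex level sets [16]. Other standard notions of vector quasiconvexity and pseudoconvexity [3], [12] restrict only pairs of points whose values are comparable, and for them the argument breaks down.

The existence results known to us for nonconvex problems rely on a well-behaved scalarization, on weak closedness or semicontinuity assumptions, on finite dimension, or on a compactness or completeness property of the image (see for instance [9], [10], [11], [16]). For preference relations, the usual hypothesis is that no point lies in the convex hull of the better points. It is combined with openness of sections in the topology in which the feasible set is compact [22]; see also [2].

Following [4] and [15], Santos, Rojas-Medar and Ruiz-Garzón [19, Theorem 3.9] stated an existence theorem for invex functions in reflexive spaces that assumes only norm continuity (see also [20]). They require a descent set $\Phi(x,\omega)$ to be convex for each positive functional $\omega$. We shall see that this forces every positive scalarization to be quasiconvex. Their KKM argument, however, needs only the convexity of $\bigcap_\omega\Phi(x,\omega)$, which concerns the vector order itself. This suggests a question: *do norm continuity and convexity of this purely vectorial kind suffice for existence?*

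The answer depends on the kernel. For the kernel $y-x$ it is positive, and a non-strict Dini inequality on strictly comparable pairs is enough (Theorem 3.5). It remains positive for kernels making a uniformly acute angle with $y-x$ (Theorem 3.8). For general continuous kernels it is negative, already with two smooth objectives (Theorem 4.1). Thus the passage from norm closedness to weak compactness in the proof in [19] cannot be justified by the convexity used there, although the theorem stated there is true.

Our existence proof applies dentability to a minimal monotone family of convex sets. The idea of cutting a minimal object with a small slice comes from the Namioka–Asplund proof of the Ryll-Nardzewski theorem [17] and from the theory of minimal usco maps [18].

Section 2 collects notation and classical tools. Section 3 contains the existence theorems and Section 4 the counterexamples.

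## 2 Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces, $K\subset X$ is nonempty, closed and convex, and $P\subset Y$ is a closed pointed convex cone with $\operatorname{int}P\neq\varnothing$. The function $f:K\to Y$ is continuous. Topological terms refer to the norm unless stated otherwise. We study the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{VP}$$

Write $y\preceq x$ if $f(x)-f(y)\in P$, and $y\prec x$ if $f(x)-f(y)\in\operatorname{int}P$. Put

$$S(x)=\{y\in K:y\preceq x\},\qquad L(x)=\{y\in K:y\prec x\}.$$

A point $x\in K$ is a **weakly efficient solution** if $L(x)=\varnothing$. The sets $S(x)$ are closed, the sets $\{x\in K:y\prec x\}$ are open in $K$, and $x\notin L(x)$. Moreover,

$$x'\preceq x\ \Longrightarrow\ S(x')\subset S(x)\ \text{ and }\ L(x')\subset L(x). \tag{1}$$

Let $P^*$ be the dual cone. By separation, $q\in P$ if and only if $\omega(q)\ge0$ for all $\omega\in P^*$, and $q\in\operatorname{int}P$ if and only if $\omega(q)>0$ for all $\omega\in P^*\setminus\{0\}$.

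The **lower Dini derivative** and the **Clarke derivative** [5] of a real function $\phi$ are

$$D_+\phi(x;v)=\liminf_{t\downarrow0}\frac{\phi(x+tv)-\phi(x)}t,\qquad \phi^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{\phi(x'+tv)-\phi(x')}t .$$

The **tangent cone** $T_K(x)$ is the closure of $\mathbb R_+(K-x)$. If $v\in T_K(x)$ and $t_n\downarrow0$, there are $v_n\to v$ with $x+t_nv_n\in K$.

Whenever Clarke derivatives occur, $f$ is defined near $K$ and is **strongly compactly Lipschitz** at each point of $K$ (see [7] and [19, Definition 2.1]). We use only two properties of such functions:

- they are locally Lipschitz;
- for $x\in K$, $v\in X$ and $t_n\downarrow0$, the quotients $t_n^{-1}(f(x+t_nv)-f(x))$ have a convergent subsequence.

When $\dim Y<\infty$, every locally Lipschitz function is strongly compactly Lipschitz.

We shall need two classical results.

**Lemma 2.1** (Dentability; see [1], [21]) *Let $C\subset X$ be nonempty, convex and weakly compact, and let $\delta>0$. There is an open half-space $H$ such that $C\cap H$ is nonempty and has diameter at most $\delta$.*

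**Lemma 2.2** (Ekeland [6]) *Let $E\subset X$ be nonempty and closed, let $\phi:E\to\mathbb R$ be continuous and bounded below, and let $\sigma>0$. There is $\bar x\in E$ with $\phi(\bar x)\le\phi(x)+\sigma\|x-\bar x\|$ for all $x\in E$.*

## 3 Existence of weakly efficient solutions

By a **kernel** we mean a map $\eta:K\times K\to X$ with $\eta(y,x)\in T_K(x)$ and $\eta(x,x)=0$. Its **descent sets** are

$$\Phi(x,\omega)=\{y\in K:(\omega\circ f)^\circ(x;\eta(y,x))<0\},\qquad \Phi(x)=\bigcap_{\omega\in P^*\setminus\{0\}}\Phi(x,\omega).$$

**Definition 3.1**

(1) $f$ is **Dini $P$-quasiconvex** if $y\prec x$ implies $D_+(\omega\circ f)(x;y-x)\le0$ for all $\omega\in P^*$.

(2) $f$ is **$P$-invex** for the kernel $\eta$ if $(\omega\circ f)^\circ(x;\eta(y,x))\le\omega(f(y)-f(x))$ for all $x,y\in K$ and $\omega\in P^*$.

(3) $f$ is **$P$-pseudoinvex** for the kernel $\eta$ if $L(x)\subset\Phi(x)$ for all $x\in K$.

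Clearly $P$-invexity implies $P$-pseudoinvexity. The first notion is a Dini form of the quasiconvexity relative to the pair of cones $(\operatorname{int}P,P)$ in [3]. It holds in each of the following cases:

- $f$ is $P$-convex or, more generally, all sets $f^{-1}(b-P)$ are convex [16];
- $y\preceq x$ implies $[x,y]\subset S(x)$ [12];
- $f$ is differentiable and $P$-pseudoconvex, that is, $y\prec x$ implies $Df(x)(y-x)\in-\operatorname{int}P$.

It also holds under the hypotheses of [19, Theorem 3.9].

**Proposition 3.2** *Let $f$ be strongly compactly Lipschitz and $P$-invex for a kernel $\eta$. If $\Phi(x,\omega)$ is convex for all $x\in K$ and $\omega\in P^*\setminus\{0\}$, then each such $\omega\circ f$ is quasiconvex. In particular, $f$ is Dini $P$-quasiconvex.*

PROOF. Suppose that $x\in[y_1,y_2]$ and $\omega(f(y_i))<\omega(f(x))$ for $i=1,2$. Invexity gives $y_1,y_2\in\Phi(x,\omega)$. Hence $x\in\Phi(x,\omega)$, which contradicts $\eta(x,x)=0$. Consequently, if $y\prec x$, then $\omega\circ f\le\omega(f(x))$ on $[x,y]$, and the last assertion follows. ■

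A minimizer of $\omega\circ f$ with $\omega\in P^*\setminus\{0\}$ is weakly efficient, so this already proves [19, Theorem 3.9]. In the absence of a quasiconvex scalarization we use the following principle.

**Theorem 3.3** *Assume the following two conditions.*

(A) *$x\notin\operatorname{co}L(x)$ for every $x\in K$.*

(B) *There is $\theta\in[0,1)$ such that, for every $x\in K$ and $z\in\operatorname{co}L(x)$, some $t\in(0,1]$ and $x'\in S(x)$ satisfy*
$$\|x'-x-t(z-x)\|\le\theta t\|z-x\|.$$

*If $x_0\in K$ and $S(x_0)$ is relatively weakly compact, then $S(x_0)$ contains a weakly efficient solution of (VP).*

PROOF. Put $N=S(x_0)$ and suppose that $L(x)\ne\varnothing$ for all $x\in N$. Call a map $\Gamma:N\rightrightarrows X$ *admissible* if its values are nonempty, closed and convex, and

$$\Gamma(x)\subset\overline{\operatorname{co}}\,L(x),\qquad \Gamma(x')\subset\Gamma(x)\ \text{ whenever }x'\preceq x .$$

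By (1), the map $x\mapsto\overline{\operatorname{co}}\,L(x)$ is admissible. Its values are weakly compact by Krein's theorem. Hence the pointwise intersection of a chain of admissible maps is admissible. By Zorn's lemma there is an admissible $\Gamma$ that is minimal for pointwise inclusion.

*Step 1. For $x\in N$ and $\delta>0$ there is $w\preceq x$ with $\operatorname{diam}\Gamma(w)\le\delta$.*

Let $H$ be given by Lemma 2.1 for $C=\Gamma(x)$. Define

$$\Gamma'(w)=\begin{cases}\Gamma(w)\setminus H,& w\in S(x),\\ \Gamma(w),& w\in N\setminus S(x).\end{cases}$$

These sets are closed and convex. Let $w'\preceq w$. If $w\in S(x)$, then $w'\in S(x)$, and so $\Gamma'(w')\subset\Gamma'(w)$. Otherwise $\Gamma'(w')\subset\Gamma(w')\subset\Gamma(w)=\Gamma'(w)$.

Since $\Gamma'(x)\ne\Gamma(x)$, minimality forces $\Gamma'$ to have an empty value. Thus some $w\preceq x$ satisfies $\Gamma(w)\subset\Gamma(x)\cap H$.

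*Step 2. For $x\in N$ and $\delta>0$ there is $\bar x\preceq x$ with*
$$\operatorname{diam}\big(\Gamma(\bar x)\cup\{\bar x\}\big)\le\frac{9\delta}{1-\theta}.$$

Take $w$ from Step 1 and fix $a\in\Gamma(w)$. Apply Lemma 2.2 to $\|\cdot-a\|$ on $S(w)$, with $\sigma=(1-\theta)/4$. Let $\bar x$ be the resulting point and put $R=\|\bar x-a\|$.

The nonempty set $\Gamma(\bar x)$ lies in both $\Gamma(w)$ and $\overline{\operatorname{co}}\,L(\bar x)$. Hence there is $z\in\operatorname{co}L(\bar x)$ with $\|z-a\|\le2\delta$, and then $\|z-\bar x\|\le R+2\delta$. Condition (B) gives $t\in(0,1]$ and $x'\in S(\bar x)\subset S(w)$ with

$$\|x'-a\|\le(1-t)R+2t\delta+\theta t(R+2\delta),\qquad \|x'-\bar x\|\le2t(R+2\delta).$$

Insert these bounds into $R\le\|x'-a\|+\sigma\|x'-\bar x\|$ and divide by $t$. This gives

$$R\le2\delta+\frac{1+\theta}2(R+2\delta),$$

so $R\le8\delta/(1-\theta)$. Since $\Gamma(\bar x)$ lies within $\delta$ of $a$ and has diameter at most $\delta$, the claim follows.

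*Step 3.* By Step 2 there are $x_0\succeq x_1\succeq x_2\succeq\cdots$ with $\operatorname{diam}(\Gamma(x_n)\cup\{x_n\})\le1/n$ for $n\ge1$. The nested sets $\Gamma(x_n)$ have exactly one common point $p$, and $x_n\to p$. Since each $S(x_n)$ is closed, $p\preceq x_n$ for all $n$.

In particular $p\in N$, so there is $y\prec p$. Then $y\preceq x_n$ for all $n$, whence $\Gamma(y)=\{p\}$ and $p\in\overline{\operatorname{co}}\,L(y)$. The set $\{w\in K:y\prec w\}$ is a neighbourhood of $p$ in $K$, so it contains a point $w\in\operatorname{co}L(y)$. By (1), $w\in\operatorname{co}L(w)$. This contradicts (A). ■

We next derive (A) and (B) from Dini quasiconvexity.

**Lemma 3.4** *Let $f$ be Dini $P$-quasiconvex, let $y_1,\dots,y_n\in L(x)$, and put $\Delta=\operatorname{co}\{y_1,\dots,y_n\}$. There are $\rho>0$ and $\tau\in(0,1)$ such that*
$$w+\tau(z-w)\preceq w\qquad\text{for all }z\in\Delta\text{ and all }w\in K\text{ with }\|w-x\|<\rho .$$

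PROOF. Choose $\rho$ so that $y_1,\dots,y_n\in L(w)$ for every $w$ in $U=\{w\in K:\|w-x\|<2\rho\}$. We first show that

$$w\in U,\quad 0\le s<1,\quad w+s(y_i-w)\in U\quad\Longrightarrow\quad w+s(y_i-w)\preceq w. \tag{2}$$

Put $w(r)=w+r(y_i-w)$ and let $\omega\in P^*$. At $r\in[0,s)$, the continuous function $r\mapsto\omega(f(w(r)))$ has lower right Dini derivative

$$(1-r)^{-1}D_+(\omega\circ f)\big(w(r);y_i-w(r)\big)\le0 .$$

It is therefore nonincreasing on $[0,s]$. As $\omega$ is arbitrary, (2) follows.

Now choose $\tau>0$ with $\tau(\rho+\max_i\|y_i-x\|)<\rho$. Let $w\in K$ satisfy $\|w-x\|<\rho$, and let $z=\sum\lambda_iy_i$ be a convex combination. For $0\le k\le n$ set

$$\Lambda_k=\sum_{i\le k}\lambda_i,\qquad w_k=\frac{(1-\tau)w+\tau\sum_{i\le k}\lambda_iy_i}{1-\tau+\tau\Lambda_k}.$$

Since $\Lambda_k\le1-\tau+\tau\Lambda_k$, we have $\|w_k-w\|\le\tau\max_i\|y_i-w\|<\rho$. Thus $w_k\in U$. Moreover,

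$$w_k=w_{k-1}+s_k(y_k-w_{k-1}),\qquad s_k=\frac{\tau\lambda_k}{1-\tau+\tau\Lambda_k}<1 .$$

By (2), $w+\tau(z-w)=w_n\preceq\dots\preceq w_0=w$. ■

We can now prove the main result.

**Theorem 3.5** *Let $f:K\to Y$ be continuous and Dini $P$-quasiconvex. If $x_0\in K$ and $S(x_0)$ is relatively weakly compact, then (VP) has a weakly efficient solution $\bar x\preceq x_0$. This applies to every $x_0$ when $K$ is weakly compact, and to every $x_0$ with $S(x_0)$ bounded when $X$ is reflexive.*

PROOF. Lemma 3.4 with $w=x$ gives (B) with $\theta=0$.

Suppose that (A) fails. Then $x=\sum\lambda_iy_i$ with $y_i\in L(x)$, $\lambda_i>0$ and $\sum\lambda_i=1$. Thus $x$ lies in the relative interior $\operatorname{ri}\Delta$ of the polytope $\Delta=\operatorname{co}\{y_1,\dots,y_n\}$. The set

$$E=\{w\in\operatorname{ri}\Delta:x\preceq w\}$$

is nonempty and closed in $\operatorname{ri}\Delta$.

It is also open there. If $w_0\in E$, then all $y_i$ lie in $L(w_0)$, so Lemma 3.4 applies at $w_0$ and gives $\rho$ and $\tau$. For $w\in\operatorname{ri}\Delta$ near $w_0$, the point $z=w+\tau^{-1}(w_0-w)$ lies in $\Delta$. Hence $x\preceq w_0=w+\tau(z-w)\preceq w$.

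By connectedness $E=\operatorname{ri}\Delta$, and by continuity $x\preceq y_1$. Then $y_1\in L(x)\subset L(y_1)$, which is impossible. So (A) holds, and Theorem 3.3 applies. ■

**Example 3.6** The theorem covers functions whose level sets are not weakly closed and which have no quasiconvex positive scalarization. Let $X=\mathbb R\times\ell^2$ with the norm $|(a,v)|=\max\{|a|/4,\|v\|\}$, and let $Y=\mathbb R\times X$. Put

$$K=\{(a,v):|a|\le\tfrac14,\ \|v\|\le\tfrac14\},\qquad P=\{(\beta,x):\beta\ge|x|\},$$
$$Q(a,v)=a^2-\|v\|^2,\qquad f(x)=(Q(x),x).$$

If $y\prec x$ and $y-x=(\alpha,w)$, then $\|w\|<Q(x)-Q(y)\le\frac12(|\alpha|+\|w\|)$. Hence $Q(y-x)>0$, and

$$Df(x)(y-x)=f(y)-f(x)-(Q(y-x),0)\in-\operatorname{int}P .$$

So $f$ is $P$-pseudoconvex.

For $\omega\in P^*\setminus\{0\}$ we have $\omega\circ f=cQ+\ell$, with $c>0$ and $\ell$ linear. The points $(0,\pm v)\in\ker\ell$, with $v\neq0$ small, show that this function is not quasiconvex. The points $(0,e_n/4)$ show that it is not weakly lower semicontinuous. Finally, $S((4/17,0))$ contains all the points $(0,\pm e_n/17)$ but not the origin, so it is neither convex nor weakly closed.

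We turn to general kernels. In our notation, the variational-like inequality of [19] reads:

$$\text{find }x\in K\text{ such that }\Phi(x)=\varnothing. \tag{VI}$$

**Lemma 3.7** *Let $f$ be strongly compactly Lipschitz. Let $v\in T_K(x)$ satisfy $(\omega\circ f)^\circ(x;v)<0$ for all $\omega\in P^*\setminus\{0\}$. Then there are $t_n\downarrow0$ and $v_n\to v$ with $x+t_nv_n\in L(x)$.*

PROOF. Take $t_n\downarrow0$ and $v_n\to v$ with $x+t_nv_n\in K$. Along a subsequence, $t_n^{-1}(f(x+t_nv)-f(x))$ converges to some $q$. For $\omega\in P^*\setminus\{0\}$ we have $\omega(q)\le(\omega\circ f)^\circ(x;v)<0$, so $q\in-\operatorname{int}P$. By the Lipschitz property, $t_n^{-1}(f(x+t_nv_n)-f(x))\to q$ as well. These quotients therefore lie in $-\operatorname{int}P$ for large $n$. ■

**Theorem 3.8** *Let $f$ be strongly compactly Lipschitz and $P$-pseudoinvex for a kernel $\eta$, and let every $\Phi(x)$ be convex. Assume that for some $\theta\in[0,1)$*

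$$\operatorname{dist}\big(y-x,\ \mathbb R_+\eta(y,x)\big)\le\theta\|y-x\|\qquad(x\in K,\ y\in\Phi(x)). \tag{3}$$

*If $x_0\in K$ and $S(x_0)$ is relatively weakly compact, then $S(x_0)$ contains a weakly efficient solution of (VP), and this point solves (VI).*

PROOF. We have $\operatorname{co}L(x)\subset\Phi(x)$, and $x\notin\Phi(x)$ because $\eta(x,x)=0$. This gives (A).

Let $z\in\operatorname{co}L(x)$, so that $z\in\Phi(x)$ and $z\ne x$. By (3) there is $v=\lambda\eta(z,x)$ with $\|v-(z-x)\|\le\theta\|z-x\|$. Here $\lambda>0$, since $\theta<1$. Lemma 3.7 gives $t\in(0,1]$ and $v'$ with

$$x+tv'\in L(x),\qquad\|v'-(z-x)\|\le\frac{1+\theta}2\|z-x\|.$$

Thus (B) holds with constant $(1+\theta)/2$, and Theorem 3.3 applies. By Lemma 3.7 again, $L(x)=\varnothing$ implies $\Phi(x)=\varnothing$. ■

**Remark 3.9** No continuity of $\eta$ is required. The sets $\Phi(x)$ are convex whenever $\eta(\cdot,x)$ is affine. In a Hilbert space, (3) bounds the angle between $\eta(y,x)$ and $y-x$ by $\arcsin\theta$. It holds if $\langle\eta(y,x),y-x\rangle\ge c\|y-x\|^2$ and $\|\eta(y,x)\|\le C\|y-x\|$ for some $c,C>0$.

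Weak efficiency cannot be replaced by efficiency in Theorem 3.5. For $P=\mathbb R^2_+$, the function $(0,g)$ is Dini $P$-quasiconvex for every continuous $g$, and $g$ need not attain its infimum.

## 4 Problems without weakly efficient solutions

In the examples of this section, $Y=\mathbb R^2$ and $P=\mathbb R^2_+$. Two objectives are the least possible, since for one objective (A) is just quasiconvexity.

Kakutani's fixed-point-free map of the Hilbert ball [14] already shows that the KKM–Fan theorem [8] fails for norm-closed subsets of a weakly compact set. Here the failure is produced by a transitive relation coming from two smooth invex functions. Every kernel satisfies (3) with $\theta=1$, so the next result also shows that the range of $\theta$ in Theorem 3.8 is optimal.

**Theorem 4.1** *There are a closed ball $K$ in a separable Hilbert space $X$ and a $C^\infty$ function $f:X\to\mathbb R^2$, Lipschitz on $K$, for which (VP) has no weakly efficient solution, even locally, and which has both of the following properties.*

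(a) *$f$ is $P$-invex for a continuous kernel for which every $\Phi(x)$ is convex.*

(b) *$f$ is $P$-pseudoinvex for a continuous kernel, affine in its first variable, for which every $\Phi(x,\omega)$ is convex.*

PROOF. Let $\Omega=(0,2)\times(-1,1)$, with points $s=(s_1,s_2)$, and let $\rho(s)=\operatorname{dist}(s,\partial\Omega)$. Let $X=L^2(\Omega;\mathbb C)$, with the real inner product $\langle x,y\rangle=\operatorname{Re}\int x\bar y$, and let $K=\{x:\|x\|\le5\}$.

*Step 1. An auxiliary curve.* On the rectangle $\Omega_0=(0,\frac14)\times(-\frac34,-\frac12)$ we have $\rho(s)=s_1$. For $\psi\in C_c^\infty(\Omega_0)$, extended by zero, and $u>0$, put

$$(T_u\psi)(s)=e^{1/(2u)}\psi(e^{1/u}s_1,s_2).$$

This function is supported in $\Omega_0$ and has the same norm as $\psi$. Fix $\kappa\in C_c^\infty(\Omega_0)$ with $\kappa\ge0$ and $\|\kappa\|=2$. Let $\kappa_u=T_u\kappa$ for $u>0$ and $\kappa_u=0$ for $u\le0$. Define

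$$b(u)=\rho+s_1\kappa_u=\rho(1+\kappa_u),\qquad z(u)=\frac{b(u)}{s_1}=\frac\rho{s_1}+\kappa_u .$$

Both belong to $X$, since $\rho\le s_1$. For $u>0$,

$$s_1\kappa_u=e^{-1/u}T_u(s_1\kappa),\qquad \frac d{du}T_u\psi=-u^{-2}\,T_u\big(\tfrac12\psi+s_1\partial_1\psi\big).$$

Hence $b-\rho$ and each of its derivatives on $(0,\infty)$ are finite sums of terms $u^{-k}e^{-1/u}T_u\psi$ with $k\ge0$. These terms are bounded in $X$ and tend to $0$ as $u\downarrow0$. So $b:\mathbb R\to X$ is $C^\infty$ with bounded derivatives.

Now put

$$h(x)=1+\frac12\int_\Omega s_2|x|^2-\langle i\rho,x\rangle .$$

The function $z(u)$ is real and $\rho/s_1$ is even in $s_2$. Thus $h(z(u))=1$ for $u\le0$. For $u>0$ we have $s_2<-\frac12$ on the support of $\kappa_u$, and so

$$h(z(u))=1+\int s_2\frac\rho{s_1}\kappa_u+\frac12\int s_2\kappa_u^2\le1-\frac14\|\kappa_u\|^2=0 .$$

Consequently

$$h(z(u))\ne u\qquad\text{for every }u\in\mathbb R. \tag{4}$$

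*Step 2. The objectives.* Fix $M>5\sup_u\|b'(u)\|$ and define

$$G_u(x)=\frac12\int_\Omega s_1|x|^2-\langle b(u),x\rangle,\qquad g(x)=G_{h(x)}(x),\qquad f=(g+Mh,\ g-Mh).$$

Then $f$ is $C^\infty$ and Lipschitz on $K$. Put $\xi(x)=s_1x-b(h(x))$. This is the gradient at $x$ of the convex function $G_u$ with $u=h(x)$. For $y\in K$, the function $u\mapsto G_u(y)$ is $M$-Lipschitz. Hence, for $x,y\in K$,

$$\begin{aligned}\langle\xi(x),y-x\rangle&\le G_{h(x)}(y)-g(x)\\&\le g(y)-g(x)+M|h(y)-h(x)|=\max_j\big(f_j(y)-f_j(x)\big).\end{aligned} \tag{5}$$

*Step 3. Independence of the gradients.* Suppose that $\alpha\xi(x)+\beta\nabla h(x)+\gamma x=0$, with real coefficients and $\alpha^2+\beta^2=1$. Put $u=h(x)$ and $\ell(s)=\alpha s_1+\beta s_2+\gamma$. Since $\nabla h(x)=s_2x-i\rho$, we obtain

$$\ell x=\alpha b(u)+i\beta\rho,\qquad\text{and hence}\qquad \rho\le|\ell|\,|x|\le\rho(1+\kappa_u)\quad\text{a.e.}$$

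If $\ell$ vanished at a point of $\Omega$, the first inequality would contradict $x\in L^2$. So the line $\{\ell=0\}$ misses $\Omega$. The distance from $s$ to this line is $|\ell(s)|$, and therefore $|\ell|\ge\rho$. The second inequality now gives $\|x\|\le\|1\|+\|\kappa_u\|\le4$.

If in addition $\gamma=0$, the line passes through the origin and misses $\Omega$, so $\beta=0$. Then $x=z(u)$ with $u=h(x)$, contrary to (4).

Thus $\xi(x),\nabla h(x)$ are linearly independent for every $x$, and $\xi(x),\nabla h(x),x$ are linearly independent when $\|x\|>4$. Since

$$\nabla f_{1,2}(x)=\xi(x)+\big(\pm M-\langle b'(h(x)),x\rangle\big)\nabla h(x),$$

both statements remain true with $\nabla f_1(x),\nabla f_2(x)$ in place of $\xi(x),\nabla h(x)$.

Inverting the Gram matrix of $\nabla f_1,\nabla f_2$ gives continuous vector fields $v_1,v_2$ with

$$\langle\nabla f_j(x),v_k(x)\rangle=\delta_{jk}. \tag{6}$$

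On $\{\|x\|>4\}$, the Gram matrix of $\nabla f_1,\nabla f_2,x$ gives a second pair, which satisfies (6) and is orthogonal to $x$. Interpolate between the two pairs with a continuous cutoff in $\|x\|$. We obtain continuous fields $v_1,v_2$ on $K$ that satisfy (6) and are orthogonal to $x$ when $\|x\|=5$. All their linear combinations belong to $T_K(x)$.

Lemma 3.7, applied to $-v_1(x)-v_2(x)$, shows that $L(x)$ has points arbitrarily close to $x$. So no point of $K$ is locally weakly efficient.

*Step 4. The kernels.* By (5),

$$m(y,x)=\max_j\big(f_j(y)-f_j(x)\big)-\langle\xi(x),y-x\rangle\ge0 .$$

Put $c_j(y,x)=f_j(y)-f_j(x)-m(y,x)$ and

$$\eta(y,x)=c_1(y,x)v_1(x)+c_2(y,x)v_2(x).$$

This is a continuous kernel. By (6), $Df(x)\eta(y,x)=(c_1,c_2)\le f(y)-f(x)$, so $f$ is $P$-invex. Since $\max_jc_j=\langle\xi(x),y-x\rangle$, we have

$$\Phi(x)=\{y\in K:\langle\xi(x),y-x\rangle<0\}, \tag{7}$$

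which is convex. This proves (a).

For (b), take the kernel $\langle\xi(x),y-x\rangle\,(v_1(x)+v_2(x))$. By (6), each $\Phi(x,\omega)$ with $\omega\in P^*\setminus\{0\}$ equals the right side of (7). By (5), this set contains $L(x)$. ■

The last theorem measures the gap between Dini quasiconvexity and its consequence (A), which is the hypothesis of the KKM method.

**Theorem 4.2** *Let $K$ be a nonempty closed bounded convex subset of a Banach space.*

(i) *$K$ is weakly compact if and only if, for all $Y$ and $P$ as in Section 2, every continuous Dini $P$-quasiconvex $f:K\to Y$ has a weakly efficient point.*

(ii) *$K$ is norm compact if and only if every Lipschitz $f:K\to\mathbb R^2$ satisfying (A), with $P=\mathbb R^2_+$, has a weakly efficient point.*

PROOF. Existence in (i) is Theorem 3.5. Existence in (ii) follows by minimizing $f_1$.

If $K$ is not weakly compact, James's theorem [13] gives $x^*\in X^*$ that does not attain its infimum on $K$. Then $x^*$ is a counterexample in (i) and $(x^*,x^*)$ is one in (ii). It remains to treat (ii) for a set $K$ that is weakly compact but not norm compact.

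Such a set contains a weakly convergent sequence that stays at positive distance from its limit. Translate and dilate $K$, and then shrink the terms toward the limit. We may thus assume that $0\in K$ and that $K$ contains a weakly null sequence $(w_n)$ with $\|w_n\|=8$.

Let $X_0$ be the closed span of this sequence, and let $(x_k^*)$ be norm-one functionals separating the points of $X_0$. Then

$$q(x)=\operatorname{dist}(x,X_0)+\sum_{k\ge1}2^{-k}|x_k^*(x)|$$

is a continuous norm on $X$, and $q(w_n)\to0$.

Choose norm-one functionals $\ell_n$ with $\ell_n(w_n)=8$. Passing to a subsequence, we arrange that $q(w_n)\le2^{-n}$ and $|\ell_n(w_{n+1})|\le1$. For $t\in[0,1]$,

$$\|(1-t)w_n+tw_{n+1}\|\ge\max\{7-8t,\ 16t-8\}\ge2 .$$

Define $p:(0,1]\to K$ by $p(2^{1-n})=w_n$ and affine interpolation. Put $z(u)=p(u)/\|p(u)\|$ for $0<u\le1$, and $z(u)=0$ for $-1\le u\le0$. Then $2z(u)\in K$. For $u,u'\in[2^{-n},2^{1-n}]$,

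$$q(z(u)-z(u'))\le\frac{q(p(u)-p(u'))}2+\frac{q(p(u'))\,\|p(u)-p(u')\|}4\le(1+4)|u-u'| .$$

Since $q(z(u))\to0$ as $u\downarrow0$, the map $z$ is $5$-Lipschitz for $q$ on $[-1,1]$.

Set

$$h(x)=\cos(\pi\|x\|),\qquad g(x)=q\big(x-z(h(x))\big),\qquad f=(g+5h,\ g-5h).$$

The function $f$ is Lipschitz. We have $h(z(u))=1$ for $u\le0$ and $h(z(u))=-1$ for $u>0$. Thus $h(z(u))\neq u$ for all $u$, and hence $g>0$ on $K$.

Fix $x\in K$ and put $u=h(x)$. If $y\prec x$, then

$$q(y-z(u))\le g(y)+5|h(y)-u|<g(x)=q(x-z(u)).$$

So $L(x)$ lies in a convex set not containing $x$, and (A) holds.

For $0\le t\le\frac12$ the point $z(u)+tw_n$ belongs to $K$. Its norm varies from at most $1$ to at least $3$. Hence some $y_n=z(u)+t_nw_n$ satisfies $h(y_n)=u$. Then $g(y_n)=t_nq(w_n)\to0$, so $y_n\prec x$ for large $n$. Thus no point of $K$ is weakly efficient. ■

**Conclusions:** On a weakly compact convex set, norm continuity and a first-order quasiconvexity condition on strictly comparable pairs give a weakly efficient solution below every feasible point. For strongly compactly Lipschitz pseudoinvex functions with convex sets $\Phi(x)$, the same holds when the kernel satisfies (3) with $\theta<1$, and it can fail for $\theta=1$. Among closed bounded convex sets, the KKM condition (A) alone solves all Lipschitz bicriteria problems only on the norm-compact ones.
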